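# Sketched polynomial Krylov subspace methods for Sylvester equations: quasi-optimality, divergence, and the effective projected equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching makes polynomial Krylov methods for large Sylvester equations affordable, and in experiments the sketched method needs about as many iterations as full Arnoldi. The available bounds do not explain this, because they assume properties of the projected matrices that sketching can destroy.

We give a convergence theory without such assumptions, for Gaussian sketches that may be composed with a fast embedding. For diagonalizable coefficients, with high probability and at every step, the sketched residual exceeds the minimal residual by at most a polynomial in the sketching dimension and the eigenvector condition numbers. No separation of the spectra is required. For general positive definite coefficients, however, sketching does not preserve convergence. With condition number $\kappa$, right-hand side rank $r$ and order $r\kappa^2$ sketch rows, the residual can grow exponentially while full Arnoldi converges geometrically. This sketching dimension is sharp up to a logarithmic factor. Finally, discarding the unstable sketched Ritz values restores the field-of-values rate of full Arnoldi for all positive definite coefficients, with a sketch barely larger than the Krylov space.

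## 1. Introduction

Randomized sketching is now widely used to avoid full orthogonalization in Krylov methods for linear systems, eigenvalue problems and matrix functions [10, 12, 13, 18]. Palitta, Schweitzer and Simoncini [14] extended it to the Sylvester equation

$$AX+XB=C_1C_2^\top,\qquad A,B\in\mathbb R^{n\times n},\quad C_1,C_2\in\mathbb R^{n\times r},\tag{1.1}$$

which arises in model reduction and in discretized partial differential equations [16]. Their method builds bases of the block Krylov spaces $\mathcal K_d(A,C_1)$ and $\mathcal K_d(B^\top,C_2)$ by truncated recurrences. It then imposes a Galerkin condition through sketches with $s$ rows. In their experiments, a small multiple of $dr$ rows reproduces the iteration counts of full Arnoldi with a fraction of its memory.

The obstacle to an explanation is that sketching can move the field of values of the projected matrix by a distance of order $\|A\|$. The bound in [14, Theorem 4.6] therefore assumes that this matrix remains definite. The authors of [14] argue that only a smaller *effective* field of values matters, and prove this when certain entries of Schur vectors vanish exactly [14, Proposition 4.4]. Recent bounds for sketched rational Krylov methods likewise depend on the field of values, resolvent or separation of the sketched matrices [21, 22]. The correction in [9] removes the difficulty, but requires a least-squares problem with the whole basis.

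In this paper we prove three results that assume nothing about the sketched matrices.

First, the method of [14] is quasi-optimal for diagonalizable $A$ and $B$ (Theorem 4.1). For normal matrices, the quasi-optimality factor depends only on $s$ and the failure probability. The unsketched Galerkin method has no such property, since its projected equation can be singular.

Second, the effective projected equation of [14] can be *imposed*, whether or not the Schur vector entries vanish. The resulting approximation converges at the field-of-values rate of full Arnoldi, however nonnormal the coefficients are (Theorem 4.2). Up to logarithms, $r\kappa$ sketch rows suffice.

Third, without this modification, $r\kappa^2$ rows are sufficient up to a logarithm and can be necessary (Proposition 5.1 and Theorem 5.2). The lower bound also applies to the trigonometric sketches used in [14].

Our main tool is a bound on the condition numbers of the sketched Ritz values, obtained by applying Landau's covering theorem to eigenvalue branches. Regularization of eigenvalues by randomness is known for dense perturbations [2], and Shao [15] showed that randomization stabilizes the Rayleigh–Ritz approximation of an eigenpair. Closest to our setting, Zhou and Tisseur [23] determine the law of the first-order perturbation of a simple Ritz value under Gaussian sketching, and localize it with Rouché's theorem. We need to control all Ritz values of two matrices, under low-rank perturbations that are not small.

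Section 2 collects background material, and Section 3 studies the sketched Ritz values. Section 4 contains the two convergence theorems. Section 5 treats the sketching dimension, and Section 6 concludes.

All statements refer to exact arithmetic. We write $\|\cdot\|$ for the spectral norm, $W(\cdot)$ for the field of values, and $E_i\in\mathbb R^{dr\times r}$ for the $i$th block column of the identity. Unlike [14], we place fields of values in the right half-plane, which amounts to multiplying (1.1) by $-1$. The letter $c$ denotes absolute constants, and $\delta\in(0,1)$.

## 2. Background material

### 2.1. The block Arnoldi relation

Put $m=dr$. We assume that no breakdown occurs, that is, both Krylov spaces of index $d+1$ have dimension $m+r$. Their orthonormal Arnoldi bases $[U,U_+]$ and $[V,V_+]$ satisfy

$$AU=UH+U_+F_A,\qquad B^\top V=VG+V_+F_B.\tag{2.1}$$

Here $H=(h_{ij})$ and $G$ are block upper Hessenberg of order $m$, and $F_A,F_B\in\mathbb R^{r\times m}$ vanish outside their last block. The subdiagonal blocks are nonsingular, so

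$$\sigma_A(z):=\sigma_{\min}\big((A-zI)U\big)>0\qquad\text{for all }z\in\mathbb C.\tag{2.2}$$

Every definition and statement for $(A,U)$ has a counterpart for $(B^\top,V)$, which we use without restating it.

Write $C_1=UD_1$, $C_2=VD_2$ and $D=D_1D_2^\top$. The residual of $UYV^\top$ and its minimal norm are

$$R(Y)=AUYV^\top+UYV^\top B-C_1C_2^\top,\qquad \rho_d=\min_Y\|R(Y)\|_F .$$

Full Arnoldi uses the solution $Y^{\rm full}$ of $HY+YG^\top=D$.

### 2.2. Oblivious subspace embeddings

A matrix $S_0$ is an $\varepsilon$-embedding of a subspace if $(1-\varepsilon)\|v\|^2\le\|S_0v\|^2\le(1+\varepsilon)\|v\|^2$ on that subspace. We consider sketches

$$S=s^{-1/2}\,\Gamma S_0,\tag{2.3}$$

where $\Gamma$ has $s$ rows and independent standard normal entries, and $S_0$ is a fixed $\varepsilon$-embedding of the Krylov space of index $d+1$, with $\varepsilon\le1/\sqrt2$.

The choice $S_0=I$ gives a *Gaussian sketch*. One may also draw $S_0$ as a fast oblivious embedding and condition on its success. Such compositions are standard [20], and the cost of $\Gamma$ then depends only on the small dimensions.

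**Assumption 2.1.** The sketches $S_U,S_V$ have the form (2.3) with $s\ge m+r+1$. Either they are independent, or $B=A^\top$, $C_1=C_2$ and $S_U=S_V$.

The second alternative is the Lyapunov setting with a single sketch. Assumption 2.1 is in force throughout, except in Corollary 5.3.

### 2.3. The sketched Arnoldi relation

Define

$$Z_A=(S_UU)^\dagger S_UU_+,\quad \widetilde H=H+Z_AF_A,\quad N_A=U_+-UZ_A,\quad P_A=U^\top+Z_AU_+^\top .$$

Then $\|N_A\|,\|P_A\|\le1+\|Z_A\|$, and

$$AU=U\widetilde H+N_AF_A,\qquad P_AU=I,\qquad P_AN_A=0.\tag{2.4}$$

This is the sketched Arnoldi relation of [13, 14] in the orthonormal basis. If $T_A$ is the triangular QR factor of $S_UU$, the whitened matrix computed in [14] is $T_A\widetilde HT_A^{-1}$. For every truncation parameter, the sketched approximation is $UY^{\rm sk}V^\top$, where

$$\mathcal L(Y^{\rm sk})=D,\qquad \mathcal L(Y):=\widetilde HY+Y\widetilde G^\top;\tag{2.5}$$

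see [14, Section 3.1].

**Lemma 2.2.**

(i) *Let $Z_{ij}$ be an entry of $Z_A$. Let $\mathcal B\subset\mathbb C$ have at most $N$ points and depend only on the other entries and on randomness independent of $S_U$. Then $\mathbb P(\operatorname{dist}(Z_{ij},\mathcal B)\le\tau)\le2N\tau\sqrt s$.*

(ii) *With probability at least $1-\delta$, the numbers $1+\|Z_A\|$, $1+\|Z_B\|$, $\operatorname{cond}(T_A)$ and $\operatorname{cond}(T_B)$ are at most $\gamma:=10s^2/\delta$.*

(iii) *Almost surely, $\mathcal L$ is invertible, and the eigenvalues of $\widetilde H$ and $\widetilde G$ are simple and avoid any prescribed finite set.*

*Proof.* Write $S_0U_+=S_0UZ_0+J$ with $J$ orthogonal to the range of $S_0U$. The embedding property gives $\|Z_0\|^2\le(1+\varepsilon)/(1-\varepsilon)<6$ and $(1-\varepsilon)I\preceq J^\top J\preceq(1+\varepsilon)I$. With $M=\Gamma S_0U$ we have

$$Z_A=Z_0+M^\dagger\Gamma J,$$

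and $\Gamma J$ is independent of $M$. Given $M$, the vector $\operatorname{vec}Z_A$ is therefore Gaussian with inverse covariance $(J^\top J)^{-1}\otimes M^\top M$. Given also the other entries, $Z_{ij}$ has density at most $\|Me_i\|/\sqrt{2\pi(1-\varepsilon)}$. This bound has mean at most $\sqrt s$, which proves (i).

The Wishart moment formulas [11] give $\mathbb E\|M\|_F^2\le(1+\varepsilon)sm$ and $\mathbb E\|M^\dagger\|_F^2\le m/((1-\varepsilon)(s-m-1))$. Hence $\mathbb E\operatorname{cond}(T_A)\le m\sqrt{6s}$ and $\mathbb E\|Z_A\|\le\sqrt6+\sqrt{6mr}$. Each of the four numbers in (ii) has mean at most $5s^2/2$, and Markov's inequality applies to their sum.

By (2.2), the pair $(H,F_A)$ is observable. The pole assignment theorem [19] shows that $H+ZF_A$ attains any prescribed real spectrum for some real $Z$. Choose simple positive spectra outside the finite set. Then each condition in (iii) is the nonvanishing of a polynomial that is not identically zero. Since the entries have a joint density, (iii) follows. ∎

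## 3. On the spectrum of the projected problem

Let $\widetilde H=\sum_k\lambda_k\Pi_k$ and $\widetilde G=\sum_l\mu_l\Psi_l$ be the spectral decompositions. First-order perturbation theory gives

$$\frac{\partial\lambda_k}{\partial Z_{ij}}=(F_A\Pi_k)_{ji}.\tag{3.1}$$

We use this identity to bound $\Pi_k$. The eigenvalues are algebraic functions of low degree in each entry of $Z_A$, and such functions vary rapidly only near a few points.

**Lemma 3.1.** *Let $p(t,w)$ be a nonzero polynomial of degree at most $N\ge1$ in $t$. Let $f$ be holomorphic and zero-free on $|t-t_0|<\tau$, with $p(t,f(t))=0$. Then $|f'(t_0)|\le2\pi N|f(t_0)|/\tau$.*

*Proof.* Landau's theorem, with the constant $1/2$ of Ahlfors [1], says that the image of a holomorphic function $g$ on this disc contains discs of every radius below $\tau|g'(t_0)|/2$. Apply it to $g=\log f$. If the claim fails, the image contains a disc of radius larger than $\pi N$. It then contains $u,u+2\pi\mathrm i,\dots,u+2\pi\mathrm iN$ for an open set of $u$. Thus $f$ takes an open set of values $w$ at least $N+1$ times each. For these $w$ we have $p(\cdot,w)\equiv0$, so $p\equiv0$, a contradiction. ∎

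**Proposition 3.2.** *Fix nonempty sets $\Sigma_A,\Sigma_B\subset\mathbb C$ of at most $2m$ points each, and put $K=96\pi m^{7/2}r^{3/2}s^{1/2}/\delta$. With probability at least $1-\delta$, the inequalities*

$$\|F_A\Pi_k\|\le K\operatorname{dist}(\lambda_k,\Sigma_A),\qquad \|F_A\Pi_k\|\le K\|\Pi_k\|\,|\lambda_k+\mu_l|\tag{3.2}$$

*and their counterparts for $B$ hold for all $k,l$. For independent sketches, the factor $\|\Pi_k\|$ may be omitted.*

*Proof.* Replace one entry $Z_{ij}$ by a complex variable $t$ and freeze the others. With a single sketch, $\widetilde G=\widetilde H$ varies as well. Since $t$ multiplies a matrix of rank one, $\det(zI-\widetilde H)$ is affine in $t$. Let $\mathcal B$ consist of the zeros of the following polynomials in $t$:

- the discriminant of $\det(zI-\widetilde H)$ with respect to $z$, of degree at most $2m-2$;
- $\det(\sigma I-\widetilde H)$ for $\sigma\in\Sigma_A$, each of degree at most one;
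- $\det(I\otimes\widetilde H+\widetilde G\otimes I)$, of degree at most $2m$.

By Lemma 2.2(iii), almost surely none vanishes identically, so $|\mathcal B|\le6m$. Take $\tau=\delta/(24m^2r\sqrt s)$. By Lemma 2.2(i), with probability at least $1-\delta$, each of the at most $2mr$ entries of $Z_A$ and $Z_B$ is farther than $\tau$ from its set $\mathcal B$.

On this event, all eigenvalues extend holomorphically to $|t-Z_{ij}|<\tau$, and the functions $\lambda_k-\sigma$ and $\lambda_k+\mu_l$ have no zeros there. Apply Lemma 3.1 to them, with $N=2m$ and the characteristic polynomials of $\widetilde H-\sigma I$ and $I\otimes\widetilde H+\widetilde G\otimes I$. Collecting the entries by means of (3.1), and noting that $K=4\pi m\sqrt{mr}/\tau$, gives the first inequality. For independent sketches it also gives $\|F_A\Pi_k\|\le K|\lambda_k+\mu_l|$, which implies the second because $\|\Pi_k\|\ge1$.

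For a single sketch we obtain instead $\|F_A(\Pi_k+\Pi_l)\|\le K|\lambda_k+\lambda_l|$. Multiplying this matrix on the right by $\Pi_k$ gives $F_A\Pi_k$ or $2F_A\Pi_k$, and the second inequality follows. ∎

By (2.4), $(A-\lambda_kI)U\Pi_k=N_AF_A\Pi_k$. On the events of Lemma 2.2(ii) and Proposition 3.2 we therefore have $\sigma_A(\lambda_k)\|\Pi_k\|\le\gamma\|F_A\Pi_k\|$, and hence

$$\|\Pi_k\|\le\gamma K\,\frac{\operatorname{dist}(\lambda_k,\Sigma_A)}{\sigma_A(\lambda_k)},\qquad|\lambda_k+\mu_l|\ge\frac{\sigma_A(\lambda_k)}{\gamma K}.\tag{3.3}$$

The spectrum of $A$ has too many points to serve as $\Sigma_A$. The next lemma provides a substitute.

**Lemma 3.3.** *Let $A=\mathcal X\Lambda\mathcal X^{-1}$ with $\Lambda$ diagonal, and let $\chi_A=\operatorname{cond}(\mathcal X)$. There is a set $\Sigma_A$ of at most $2m$ points, depending only on $A$ and $U$, such that*

$$\operatorname{dist}(z,\Sigma_A)\le3\sqrt m\,\chi_A\,\sigma_A(z)\qquad\text{for all }z\in\mathbb C.$$

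*Proof.* Let $\sigma(z)$ be the minimum of $\|(\Lambda-zI)x\|$ over unit vectors $x$ in the complex range of $\mathcal X^{-1}U$. This function is continuous, tends to infinity with $|z|$, and satisfies $0<\sigma\le\chi_A\sigma_A$. Successively choose $z_j$ to minimize $\sigma$ over the closed set

$$\{z:\ |z-z_i|\ge3\sqrt m\,\sigma(z)\text{ for all }i<j\},$$

as long as it is nonempty. The values $\sigma(z_j)$ are nondecreasing. Let $x_j$ be corresponding unit minimizers. Since $\Lambda$ is normal, for $i<j$,

$$|z_j-z_i|\,|x_j^*x_i|=|x_j^*(\Lambda-z_iI)x_i-x_j^*(\Lambda-z_jI)x_i|\le2\sigma(z_j).$$

Thus $|x_j^*x_i|^2\le4/(9m)$. The Gram matrix of $x_1,\dots,x_N$ has trace $N$ and rank at most $m$, so its squared Frobenius norm is at least $N^2/m$. It is also at most $N+4N^2/(9m)$, whence $N\le9m/5$. The process therefore stops, and its points form the required set. ∎

We also need a bound at a fixed shift. Put $\varphi_A(z)=F_A(\widetilde H-zI)^{-1}$. Its $(j,i)$ entry is the logarithmic derivative of $\det(\widetilde H-zI)$ with respect to $Z_{ij}$. This determinant is affine in $Z_{ij}$, so the entry is either zero or $1/(Z_{ij}-t_*)$, where $t_*$ depends only on the other entries. Lemma 2.2(i) gives

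$$\mathbb P\big(|\varphi_A(z)_{ji}|>x\big)\le2\sqrt s/x\qquad\text{for every fixed }z\in\mathbb C.\tag{3.4}$$

## 4. Convergence analysis

The theorems of this section concern one step $d$. Replacing $\delta$ by $\delta/s$ makes them hold simultaneously for all steps satisfying Assumption 2.1, with a larger $c$.

### 4.1. Distance from the minimal residual approximation

**Theorem 4.1.** *Let $A$ and $B$ be diagonalizable, with eigenvector condition numbers $\chi_A$ and $\chi_B$. Then (2.5) is almost surely uniquely solvable, and with probability at least $1-\delta$,*

$$\|R(Y^{\rm sk})\|_F\le(s/\delta)^c\,\chi_A\chi_B\,\rho_d .$$

*For independent sketches, $\chi_A\chi_B$ may be replaced by $\chi_A+\chi_B$.*

*Proof.* Choose $\Sigma_A,\Sigma_B$ by Lemma 3.3. With probability at least $1-2\delta$, Lemma 2.2(ii) and Proposition 3.2 apply, and (3.3) gives

$$\|\Pi_k\|\le3\sqrt m\,\gamma K\chi_A,\qquad\|\Psi_l\|\le3\sqrt m\,\gamma K\chi_B .$$

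Let $Y_*$ attain $\rho_d$, and set $\Delta=Y^{\rm sk}-Y_*$ and $M=\mathcal L(\Delta)$. By (2.4), $P_AR(Y)P_B^\top=\mathcal L(Y)-D$ for every $Y$. Thus $M=-P_AR(Y_*)P_B^\top$ and $\|M\|_F\le\gamma^2\rho_d$. Again by (2.4),

$$R(Y^{\rm sk})=R(Y_*)+UMV^\top+N_AF_A\Delta V^\top+U\Delta F_B^\top N_B^\top .$$

The matrix $\Delta$ may be large, but only $F_A\Delta$ and $\Delta F_B^\top$ enter. The first of these is

$$F_A\Delta=\sum_{k,l}\frac{F_A\Pi_k}{\lambda_k+\mu_l}\,M\,\Psi_l^\top .$$

The second inequality in (3.2) removes the denominators and yields

$$\|F_A\Delta\|_F\le K\sum_{k,l}\|\Pi_k\|\|\Psi_l\|\,\|M\|_F\le9m^3\gamma^4K^3\chi_A\chi_B\,\rho_d .$$

The same bound holds for $\Delta F_B^\top$, so $\|R(Y^{\rm sk})\|_F\le20m^3\gamma^5K^3\chi_A\chi_B\rho_d$. For independent sketches, $\|\Pi_k\|$ is absent from the bound for $F_A\Delta$, and $\|\Psi_l\|$ from that for $\Delta F_B^\top$. Finally, replace $\delta$ by $\delta/2$. ∎

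Every residual bound for full Arnoldi therefore transfers to the sketched method, including superlinear ones. For a bound proportional to $q^d$, the additional number of steps is $O(\log(s\chi_A\chi_B/\delta)/\log(1/q))$. The embedding property alone cannot give this result. An exact isometry reproduces full Arnoldi, whose projected equation may be singular for symmetric indefinite data.

The proof uses only (2.1), (2.2) and the representation of $C_1,C_2$ in the bases. It thus also covers extended and rational Krylov spaces satisfying (2.2), provided they are chosen independently of the sketches.

### 4.2. Convergence analysis for the effective equation

We now drop diagonalizability and assume

$$\operatorname{Re}W(A)\ge a+\alpha,\qquad\operatorname{Re}W(B)\ge b+\alpha,\qquad\|A\|,\|B\|\le\kappa\alpha,\tag{4.1}$$

with $a,b\ge0$ and $\alpha>0$. We *discard* the $\lambda_k$ with $\operatorname{Re}\lambda_k\le-b$ and the $\mu_l$ with $\operatorname{Re}\mu_l\le-a$. The choice $a=b=0$ requires no spectral information. Larger values sharpen the bound below.

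Let $Q_A$ be an orthonormal basis of the invariant subspace of $T_A\widetilde HT_A^{-1}$ for the retained eigenvalues. Put $\Theta_A=T_A^{-1}Q_AQ_A^\top T_A$, and define $Y^{\rm eff}$ by

$$\mathcal L(Y^{\rm eff})=\Theta_AD\,\Theta_B^\top.\tag{4.2}$$

In the bases $Q_A,Q_B$, this is the reduced equation of [14, Proposition 4.4]. Solving it requires reordering the Schur forms already used by a dense Sylvester solver, and no further operations with long vectors. In the single-sketch Lyapunov setting with $a=b=0$, the solution is positive semidefinite.

We measure convergence by the deterministic quantity

$$\eta_d=\int_0^\infty\Big(e^{-b\tau}\|F_Ae^{-\tau H}D_1\|_F\|C_2\|+e^{-a\tau}\|F_Be^{-\tau G}D_2\|_F\|C_1\|\Big)\,d\tau .$$

Since $Y^{\rm full}=\int_0^\infty e^{-\tau H}De^{-\tau G^\top}d\tau$, it bounds the full Arnoldi residual:

$$\|R(Y^{\rm full})\|_F\le\|F_AY^{\rm full}\|_F+\|Y^{\rm full}F_B^\top\|_F\le\eta_d.\tag{4.3}$$

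**Theorem 4.2.** *Under (4.1), with probability at least $1-\delta$,*

$$\|R(Y^{\rm eff})\|_F\le(s\kappa/\delta)^c\,\eta_d .$$

*Proof.* Scaling $A$ and $B$ by a common positive factor changes neither side, so let $\alpha=1$. Write $x\lesssim y$ for $x\le(s\kappa/\delta)^cy$. We exclude four events of probability at most $\delta$ each and rescale $\delta$ at the end. The first two come from Lemma 2.2(ii) and Proposition 3.2, with $\Sigma_A=\Sigma_B=\{0\}$.

*Step 1: exterior eigenvalues.* Call $\lambda_k$ *exterior* if $\operatorname{Re}\lambda_k<a+\frac12$, and *interior* otherwise. For $\mu_l$ use $b$ in place of $a$. All discarded eigenvalues are exterior. We have $\|\widetilde H\|\le\gamma\kappa$, and $\sigma_A(z)\ge\frac12$ for $\operatorname{Re}z\le a+\frac12$. Thus (3.3) gives

$$\|\Pi_k\|\lesssim1,\qquad|\lambda_k+\mu_l|^{-1}\lesssim1\qquad\text{for exterior }\lambda_k\text{ and all }l.\tag{4.4}$$

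Hence the spectral projector $\Pi^{\rm in}$ for the interior eigenvalues has norm $\lesssim1$. So do the spectral projectors $\Pi$ of $\widetilde H$ and $\Psi$ of $\widetilde G$ for the retained eigenvalues.

*Step 2: the interior resolvent.* The function $\mathcal R_A(z)=(\widetilde H-zI)^{-1}\Pi^{\rm in}$ extends holomorphically to $\operatorname{Re}z<a+\frac12$. By (2.4),

$$(A-zI)U(\widetilde H-zI)^{-1}=U+N_A\varphi_A(z),$$

so $\|\mathcal R_A(z)\|\lesssim1+\|\varphi_A(z)\|$ almost everywhere in that half-plane. From (3.4), $\mathbb E\|\varphi_A(z)\|^{1/2}\le3mrs^{1/4}$. By Fubini's theorem and Markov's inequality, the area integral of $\|\varphi_A\|^{1/2}$ over $|z|\le3\gamma\kappa$ is $\lesssim1$ with probability at least $1-\delta$. The same holds for $B$.

The function $\|\mathcal R_A\|^{1/2}$ is subharmonic. Apply the mean value inequality on discs of radius $\frac14$ when $|z|\le2\gamma\kappa$, and the Neumann series otherwise. This gives

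$$\|\mathcal R_A(z)\|\lesssim(1+|z|)^{-1}\qquad\text{for }\operatorname{Re}z\le a.\tag{4.5}$$

*Step 3: stability on the retained subspaces.* Suppose $M=\Pi M\Psi^\top$. For $\lambda,\mu$ in the open right half-plane, $\frac1{2\pi}\int_{\mathbb R}(\lambda-\mathrm iy)^{-1}(\mu+\mathrm iy)^{-1}dy=(\lambda+\mu)^{-1}$. Splitting the spectral expansion of $\mathcal L^{-1}$ therefore gives

$$\begin{aligned}\mathcal L^{-1}(M)={}&\frac1{2\pi}\int_{\mathbb R}\mathcal R_A(\mathrm iy)M\mathcal R_B(-\mathrm iy)^\top dy+\sum_k\Pi_kM\mathcal R_B(-\lambda_k)^\top\\&+\sum_l\mathcal R_A(-\mu_l)M\Psi_l^\top+\sum_{k,l}\frac{\Pi_kM\Psi_l^\top}{\lambda_k+\mu_l},\end{aligned}$$

where the sums run over retained exterior eigenvalues. These satisfy $\operatorname{Re}(-\mu_l)<a$ and $\operatorname{Re}(-\lambda_k)<b$. By (4.4) and (4.5),

$$\|\mathcal L^{-1}(M)\|_F\lesssim\|M\|_F.\tag{4.6}$$

*Step 4: the discarded components.* Let $\lambda_k$ be discarded, and put $v(t)=\Pi_ke^{-tH}D_1$. Since $H=\widetilde H-Z_AF_A$,

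$$v'(t)=-\lambda_kv(t)+\Pi_kZ_AF_Ae^{-tH}D_1 .$$

As $e^{\lambda_kt}v(t)\to0$ for $t\to\infty$, we may integrate from infinity:

$$v(t)=-\int_t^\infty e^{\lambda_k(\tau-t)}\,\Pi_kZ_AF_Ae^{-\tau H}D_1\,d\tau .$$

Because $\operatorname{Re}\lambda_k\le-b$, this gives $\|v(t)\|_F\|C_2\|\lesssim e^{bt}\eta_d$. Now $\Pi_kD=v(0)D_2^\top$ and $\Pi_kY^{\rm full}=\int_0^\infty v(t)D_2^\top e^{-tG^\top}dt$, where $\|e^{-tG}\|\le e^{-(b+1)t}$. Summing over the discarded eigenvalues, we find

$$\|(I-\Pi)D\|_F+\|(I-\Pi)Y^{\rm full}\|_F\lesssim\eta_d.\tag{4.7}$$

The same holds with $(I-\Psi)^\top$ acting on the right.

*Step 5: conclusion.* Let $Y_1=\Pi Y^{\rm full}\Psi^\top$. By (4.7), $\|Y_1-Y^{\rm full}\|_F\lesssim\eta_d$. Moreover,

$$\mathcal L(Y_1)=\Pi\big(D+Z_AF_AY^{\rm full}+Y^{\rm full}F_B^\top Z_B^\top\big)\Psi^\top,$$

so $\|\mathcal L(Y_1)-D\|_F\lesssim\eta_d$ by (4.3) and (4.7).

The projector $\Theta_A$ has norm at most $\gamma$ and the same range as $\Pi$. Thus $I-\Theta_A=(I-\Theta_A)(I-\Pi)$, and (4.7) also gives $\|\mathcal L(Y^{\rm eff})-D\|_F\lesssim\eta_d$. Applying (4.6) to $M=\mathcal L(Y^{\rm eff}-Y_1)$ yields $\|Y^{\rm eff}-Y^{\rm full}\|_F\lesssim\eta_d$. The claim follows from (4.3) and $\|A\|+\|B\|\le2\kappa$. ∎

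**Corollary 4.3.** *Under (4.1), the following hold with probability at least $1-\delta$.*

(i) $\|R(Y^{\rm eff})\|_F\le(s\kappa/\delta)^c\,\|C_1\|_F\|C_2\|_F\,(1+1/(4\kappa))^{-d}$.

(ii) *Let $B=A^\top$, $C_1=C_2$, $\|C_1\|_F=1$ and $a=b$. Let $e^{-\tau z}=\sum_kf_k(\tau)\Phi_k(z)$ be the Faber series on a compact convex set containing $W(A)$. Then*

$$\|X-UY^{\rm eff}U^\top\|_F\le(s\kappa/\delta)^c\sum_{k\ge d-1}\int_0^\infty e^{-a\tau}|f_k(\tau)|\,d\tau .$$

*Proof.* For (i) we use exponential weights in the manner of Combes and Thomas [5]. Let $\varrho=1+1/(4\kappa)$ and $\Omega(w)=\operatorname{diag}(wI_r,\dots,w^dI_r)$. The matrix with blocks $\varrho^{-|i-j|}h_{ij}$ is a Poisson average of $\Omega(w)H\Omega(w)^*$ over $|w|=1$, so its field of values lies in $W(A)$. It differs from $\Omega(\varrho)H\Omega(\varrho)^{-1}$ only on the block subdiagonal, by at most $(\varrho-\varrho^{-1})\|A\|\le\alpha/2$ in norm. Hence $\|E_d^\top e^{-\tau H}E_1\|\le\varrho^{1-d}e^{-\alpha\tau/2}$, and $\eta_d\le4\kappa\|C_1\|_F\|C_2\|_F\,\varrho^{1-d}$.

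For (ii), the Hessenberg structure gives $F_A\Phi_k(H)D_1=0$ for $k\le d-2$. Since the convex set contains $W(H)$, Beckermann's theorem [3] gives $\|\Phi_k(H)\|\le2$. Insert the series into $\eta_d$, and use that the error is at most $1/(2\alpha)$ times the residual. ∎

Part (ii) has the form of [14, Theorem 4.6] and of the full Arnoldi bound in [17]. It involves $W(A)$ alone, and $a$ may be taken arbitrarily close to $\min\operatorname{Re}W(A)$ at the cost of a larger $\kappa$. By part (i), a residual of $\mathtt{tol}\,\|C_1\|_F\|C_2\|_F$ is reached with

$$s=O\big(r\kappa\log(2r\kappa/(\delta\,\mathtt{tol}))\big).$$

## 5. The role of the sketching dimension

We return to the unmodified equation (2.5), with Gaussian sketches and $a=b=0$.

The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, differ from $\sqrt p$ by at most $\sqrt q+u$ with probability at least $1-2e^{-u^2/2}$ [6]. Here $Z_A=M^\dagger\Gamma_+$, with independent standard Gaussian matrices $M\in\mathbb R^{s\times m}$ and $\Gamma_+\in\mathbb R^{s\times r}$. If $s\ge2m$, then outside an event of probability $4e^{-s/1250}$,

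$$\|M^\dagger\|\le4/\sqrt s,\qquad\|Z_A\|\le8.\tag{5.1}$$

For fixed $T\in\mathbb C^{r\times m}$, the real and imaginary parts of the rows of $TM^\dagger$ span at most $2r$ dimensions. Conditioning on $M$ shows that, outside a further event of probability $2e^{-u^2/2}$,

$$\|TZ_A\|\le4\|T\|(3\sqrt r+u)/\sqrt s.\tag{5.2}$$

**Proposition 5.1.** *Assume (4.1) with $a=b=0$, and let $s\ge2m+c\kappa^2(r+\log(2\kappa/\delta))$. With probability at least $1-\delta$, no eigenvalue is discarded, so that $Y^{\rm sk}=Y^{\rm eff}$.*

*Proof.* Let $\alpha=1$ and assume (5.1). On $\operatorname{Re}z\le0$, the function $g(z)=F_A(H-zI)^{-1}Z_A$ is $8\kappa$-Lipschitz, and $\|g(z)\|<1$ for $|z|>9\kappa$. The remaining half-disc has a $1/(32\kappa)$-net of $O(\kappa^4)$ points. By (5.2) and a union bound, $\|g\|\le\frac12$ on this net, with total failure probability at most $\delta/2$. Hence $\|g\|<1$ on the half-plane, and $\det(\widetilde H-zI)=\det(H-zI)\det(I+g(z))$ has no zero there. The same applies to $\widetilde G$. ∎

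The quadratic dependence on $\kappa$ is necessary, not only for stability of the projected matrices but for convergence itself.

**Theorem 5.2.** *Let $s$ be sufficiently large, $r=2\lceil(\log s)^{2/3}\rceil$ and $\kappa^2=2048\,s/r$. There are $A,B$ satisfying (4.1) with $a=b=0$, and $C_1,C_2$ with orthonormal columns, with the following properties.*

(i) *For all $d\le s/(2r)$, full Arnoldi satisfies $\|R(Y^{\rm full})\|_F\le25\sqrt s\;4^{-\lfloor d/4\rfloor}$.*

(ii) *For independent Gaussian sketches with $s$ rows, with probability at least $1-1/s$,*

$$\|R(Y^{\rm sk})\|_F\ge2^d\qquad\text{for every }d\text{ with }30\log s\le d\le s/(2r).$$

In the construction, $A$ has unconverged Ritz values near zero at every step. Sketching moves one of them to a point $\lambda$ at which $B+\lambda I$ is exponentially ill conditioned.

*Proof.* Put

$$\ell=r/2,\qquad\beta=\tfrac18\sqrt{\ell/s},\qquad\omega=\tfrac1{100},\qquad\theta=1600^{-8}/432,\qquad\vartheta=\theta/4 .$$

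Let $A_1$ be skew-symmetric and tridiagonal of order $2s$, with subdiagonal $1,\omega,1,\omega,\dots,1$. Let $A_2=(0\oplus A_1)+vv^\top$, where the zero block is $1\times1$ and $v=e_1+\omega e_2$.

Let $L$ be the weighted shift $Le_j=t_je_{j+1}$ of order $2s$. Its weights are $t_1=t_2=\vartheta$ and, for every power of two $p\ge4$,

$$t_j=1\quad(p/2<j\le3p/4),\qquad t_j=\vartheta^2\quad(3p/4<j\le p).$$

Thus $t_1\cdots t_p=\vartheta^p$ for every power of two $p$. Define

$$A=\beta I+\big((A_1\otimes I_\ell)\oplus(A_2\otimes I_\ell)\big),\qquad C_1=(e_1\otimes I_\ell)\oplus(e_1\otimes I_\ell),$$

$$B^\top=\beta(I-L/2)\otimes I_r,\qquad C_2=e_1\otimes I_r .$$

To reach any large common order $n$, append a block $I$ to $A$, a block $\beta I$ to $B$, and zero rows to $C_1,C_2$. Then (4.1) holds with $\alpha=\beta/2$ and $\kappa=2/\alpha$. The Arnoldi bases consist of coordinate vectors, $D_1=D_2=E_1$ and $\|F_A\|=1$.

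*Proof of (i).* Setting $\omega=\beta=0$ turns $A$ into an orthogonal matrix $A_0$ with $A_0^4=I$, and $\|A-A_0\|\le4\omega$. Hence $\|I-A^4\|+\|B\|^4\le\frac14$. For $k=\lfloor d/4\rfloor$ we have

$$(1-x^4+y^4)^k=1-(x+y)\,g(x,y)$$

with a polynomial $g$ of degree less than $d$. Substitute left multiplication by $A$ for $x$ and right multiplication by $B$ for $y$, and apply both sides to $C_1C_2^\top$. This gives $\rho_d\le4^{-k}\sqrt r$. The Sylvester operator has norm at most $2$ and coercivity constant at least $\beta$. Therefore $\|R(Y^{\rm full})\|_F\le(1+2/\beta)\rho_d$, which proves (i).

*Proof of (ii).* Fix $d$ in the stated range. It suffices to prove the inequality with failure probability $O(s^{-3})$. We assume (5.1) for both sketches.

*Step 1: an unstable sketched Ritz value.* We show that $\widetilde H$ has an eigenvalue $\lambda$ such that

$$\zeta:=2(\lambda+\beta)/\beta\quad\text{satisfies}\quad|\zeta-2\theta|<\theta.\tag{5.3}$$

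For $d=2j+1$, the leading $d\times d$ part of $A_1$ has the null vector $(\omega^j,0,\omega^{j-1},0,\dots,0,1)^\top$. For $d=2j+2$, the leading part of $A_2$ has this vector preceded by $-\omega^{j+1}$ as a null vector. Put $H_0=H-\beta I$. Comparison with the corresponding part of $A_0$ shows that $\ker H_0$ has dimension exactly $\ell$, and that the other singular values are at least $\frac12$. Since $H_0+H_0^\top$ is positive semidefinite, $\ker H_0=\ker H_0^\top$.

Let $[Q_0,Q_1]$ be orthogonal, with $Q_0$ spanning this kernel, and let $H_1=Q_1^\top H_0Q_1$. The explicit null vectors give $F_AQ_0=fJ$, where $J$ has orthonormal columns and $0.9\le f\le1$. Define

$$\mathcal E(z)=F_AQ_1(H_1-zI)^{-1}Q_1^\top Z_A .$$

For $|z|\le3\beta$ we have $\|\mathcal E(z)-\mathcal E(0)\|\le64|z|$. Using (5.2) with $u=\log s$ for $\mathcal E(0)$, we obtain $\|\mathcal E(z)\|\le s^{-2/5}$ on this disc. By a Schur complement, $\beta+z$ is then an eigenvalue of $\widetilde H$ exactly when

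$$Q_0^\top Z_A(I+\mathcal E(z))^{-1}fJ-zI\tag{5.4}$$

is singular.

The matrix $\mathcal W=(Q_0^\top(M^\top M)^{-1}Q_0)^{-1}$ is standard Wishart with $\nu=s-m+\ell\in[s/2,s]$ degrees of freedom [11, Theorem 3.2.11]. Moreover, $\Gamma_0=\mathcal W^{1/2}Q_0^\top Z_A$ is standard Gaussian. Except with probability $O(s^{-3})$, we have $\|\sqrt\nu\,\mathcal W^{-1/2}-I\|\le s^{-2/5}$ and $\|\Gamma_0\|\le2\log s$. Set $q=f\sqrt{\ell/\nu}$ and $z=qw$. After division by $q$, the matrix (5.4) becomes

$$\Xi-wI+\Delta(w),\qquad\Xi=\Gamma_0J/\sqrt\ell,\qquad\|\Delta(w)\|\le s^{-1/3},$$

with $\Delta$ holomorphic. Since $\frac1{12}\le\beta/q\le\frac17$, condition (5.3) describes a disc in the $w$-plane with deterministic center $w_0$ and radius at least $\theta/24$. It lies within $|w|\le2\beta/q\le2/7$.

The real $\ell\times\ell$ matrix $\Xi$ has independent $N(0,1/\ell)$ entries. Ben Arous and Zeitouni [4] proved that its empirical spectral measure satisfies a large deviation principle at speed $\ell^2$, with a good rate function that vanishes only at the uniform law on the unit disc. The measures that give no mass to a fixed open subdisc form a closed set excluding this law. Using finitely many such subdiscs, we conclude that, uniformly in $w_0$, the matrix $\Xi$ has an eigenvalue within $\theta/72$ of $w_0$, except with probability $e^{-\ell^2/c}=O(s^{-3})$.

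Some circle about $w_0$ with radius between $\theta/72$ and $\theta/36$ stays at distance at least $\theta/(144(\ell+1))$ from all eigenvalues of $\Xi$. On this circle $|\det(\Xi-wI)|\ge s^{-o(1)}$, whereas adding $\Delta(w)$ changes the determinant by at most

$$\ell\,s^{-1/3}(2\log s+2)^{\ell-1}=s^{-1/3+o(1)} .$$

Rouché's theorem proves (5.3). We select such a $\lambda$ measurably as a function of $S_U$.

*Step 2: reduction to a shifted system.* Let $y^*\widetilde H=\lambda y^*$ with $\|y\|=1$, and put $u=(y^*E_1)^\top\in\mathbb C^r$. The first $d-1$ block columns of $\widetilde H$ are those of $H$, whose subdiagonal blocks have inverses of norm $1/\omega$. The eigenvector equation therefore gives $\|y_{j+1}\|\le300\|(y_1,\dots,y_j)\|$ for the blocks of $y$. It follows that

$$\|u\|\ge400^{-d}.\tag{5.5}$$

By (2.5), the vector $x=(y^*Y^{\rm sk})^\top$ solves $(\widetilde G+\lambda I)x=E_1u$. Let $\xi=C_2u-(B^\top+\lambda I)Vx$, and let $\xi^0$ be the corresponding residual of any other $x^0\in\mathbb C^m$. Relation (2.4) gives $x-x^0=(\widetilde G+\lambda I)^{-1}P_B\xi^0$, and hence

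$$\xi=\xi^0-\big(V+N_B\varphi_B(-\lambda)\big)P_B\xi^0 .$$

Since $\lambda$ is independent of $S_V$, (3.4) yields $\|\varphi_B(-\lambda)\|\le s^7$ except with probability $O(s^{-3})$. Thus

$$\|\xi\|\le s^8\|\xi^0\|\qquad\text{for every }x^0.\tag{5.6}$$

*Step 3: growth.* Apart from the padding, $B^\top+\lambda I=\frac\beta2(\zeta I-L)\otimes I_r$, with $\theta<|\zeta|<3\theta$. Define $\pi_1=1$ and $\pi_{j+1}=\pi_jt_j/\zeta$. Let $p>d/2$ be the largest power of two not exceeding $d$, and put $k=3p/4+1$. The sequence $|\pi_j|$ increases across unit weights and decreases across the others. Therefore

$$|\pi_{p+1}|=\Big(\frac\vartheta{|\zeta|}\Big)^{p},\qquad\min_{i\le k}|\pi_i|=\Big(\frac\vartheta{|\zeta|}\Big)^{p/2},\qquad|\pi_k|=\frac{\vartheta^{p/2}}{|\zeta|^{3p/4}}\ge(432\theta)^{-p/4}\ge1600^d .$$

Choose $x^0$ with blocks $2\pi_ju/(\beta\zeta)$ for $j\le p$, and zero blocks thereafter. Its residual is $\xi^0=\pi_{p+1}e_{p+1}\otimes u$. Forward substitution for $x$ gives

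$$\frac{\beta\zeta}2\,x_k=\pi_k\Big(u-\sum_{i\le k}\frac{\xi_i}{\pi_i}\Big).$$

By (5.6) and $\vartheta/|\zeta|<\frac14$, the sum has norm at most $s^92^{-p}\|u\|$. This is at most $\|u\|/2$ because $d\ge30\log s$. With (5.5), we obtain

$$\beta\|Y^{\rm sk}\|_F\ge\beta\|x_k\|\ge|\pi_k|\,\|u\|\ge4^d .$$

Coercivity finally gives $\|R(Y^{\rm sk})\|_F\ge\beta\|Y^{\rm sk}\|_F-\sqrt r\ge2^d$. ∎

The matrices $H$ and $G$ in this example are block tridiagonal. Truncated Arnoldi with two blocks and no sketch therefore coincides with full Arnoldi, so sketching alone causes the divergence. With the same sketches, the effective approximation still satisfies Corollary 4.3(i).

**Corollary 5.3.** *Let $s$ be as in Theorem 5.2 and let $n$ be sufficiently large. Let $S_U,S_V\in\mathbb R^{s\times n}$ be any independent random matrices whose rows are orthogonal and of equal nonzero length, such as subsampled trigonometric transforms. Then there are fixed data satisfying Theorem 5.2(i) for which the divergence in (ii) has probability at least $1-2/s$.*

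*Proof.* Apply independent Haar orthogonal changes of variables to $(A,C_1)$ and $(B^\top,C_2)$. Up to scaling, which does not affect $Z_A$ or $Z_B$, each sketched Arnoldi basis becomes a corner of a Haar orthogonal matrix, of size at most $s\times s$. Multiplied by $\sqrt n$, this corner converges in total variation to a standard Gaussian matrix [7, 8]. For large $n$ the averaged probability of divergence is thus at least $1-2/s$, and some fixed change of variables attains it. ∎

## 6. Conclusions

The field of values of the sketched matrices need not be controlled to prove convergence. For diagonalizable coefficients, the randomness of the sketch makes the method of [14] quasi-optimal at every step, even for indefinite problems. For strongly nonnormal coefficients, an unstable Ritz value of exponentially small weight can be amplified by the resolvent of the other coefficient, and the method can diverge. The effective projected equation removes this failure and lowers the worst-case sketching dimension from about $r\kappa^2$ to about $r\kappa$.

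The polynomial factors are large and have not been optimized, and the counterexample is asymptotic. We have not proved the convergence theorems for purely trigonometric or sparse sketches, nor in finite precision. It also remains open whether divergence at every step can occur for $r=1$ or for Lyapunov equations.
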